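\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cand}{Cand}

\title{Computational Cryptogenography:\\ Capacity as a Security Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
Suppose that $l$ people want to publish a common secret through a public conversation, hiding among innocents who keep no private state. Jakobsen showed that if an unbounded observer is to suspect nobody with probability above $c$, the secret can have $C(c)=\frac{-\log(1-c)}{c}-\log(e)$ bits per leaker. We study the same problem for bounded observers.

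Without any assumptions, if an efficient protocol reliably leaks more than $C(c)l+O(\sqrt l)$ bits, then a leaker can be named with probability close to $c$ by solving polynomially many instances of Circuit-SAT on $C(c)l+O(\sqrt l)$ variables. Conversely, assume subexponentially secure indistinguishability obfuscation and one-way functions. Then, for large $l$, the leakers can publish a secret of any polynomial length so that naming one of them with probability $c$ is as hard as worst-case Circuit-SAT on $(C(c)-\epsilon)l$ variables. This takes a suitably large crowd, one honestly generated public string and two rounds. Under these assumptions the best possible security is therefore exactly $\sigma C(c)$ bits per leaker, where $\sigma$ is the non-uniform exponent of Circuit-SAT. With only one round, Jakobsen's bound on the length holds unconditionally against observers of polynomial size.

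\section{Introduction}
A hundred employees of a ministry have each made a copy of the same archive, and they want the public to see it. Every message in the country is read by Eve, who also sees who sent it. The journalist Frank reads the same messages, but he cannot keep a private key, because Eve can seize whatever he has. The employees do not know each other, and everyone else just goes on chatting. Their only protection is that Eve must be $95\%$ sure before she acts against anyone.

If Eve has unlimited computing power, then a theorem of Jakobsen \cite{Jak} says that they can publish about $3.1$ bits each. That is enough for a sentence, but not for an archive. A real Eve has a limited budget, and the employees can use cryptography. How much does this change?

Given strong enough obfuscation and one honestly generated public string, the limit on the length disappears, but the number $3.1$ stays. To first order, each employee can add $3.1$ bits to the size of a search problem that Eve must solve before she can name one of them. No cryptography can make them add more.

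\subsection{Previous Work and Our Results}
Cryptogenography was introduced by Brody, Jakobsen, Scheder and Winkler \cite{BJSW} for one leaker and one bit; see also \cite{DK}. Jakobsen \cite{Jak} treated $l$ leakers among $n$ people. To first order, the number of bits they can leak while keeping all posterior probabilities at most $c$ is
\begin{equation}\label{eq:K}
K=K(l,n,c)=-\frac lc\log(1-c)+n\log\left(1-\frac ln\right).
\end{equation}
For $l<cn$ we have $0<K\leq C(c)l$, and $K/l\to C(c)$ as $n/l\to\infty$.

If Eve is bounded and the innocents are willing to keep secret keys, one can use a dining cryptographers protocol \cite{Chaum}. Without such help, the known results concern a single leaker. Jakobsen and Orlandi \cite{JO} used obfuscation and homomorphic encryption to reduce leaking a long document to anonymously sending a key, of length polynomial in the security parameter. They showed that the key must have superlogarithmic length, and asked whether several leakers can do better. Agrikola, Couteau and Maier \cite{ACM} studied the problem with no anonymous channel, and gave a heuristic scheme with weak anonymity against observers of a fixed polynomial running time. Quach, Tyner and Wichs \cite{QTW} showed that one sender can have no non-trivial anonymity against all polynomial time observers. In game theory, Alon, Gunby, He, Shmaya and Solan \cite{AGHSS} showed non-constructively that a single player who forces an unlikely event can be identified.

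Our first result is an attack on any number of leakers (Theorem \ref{theo:attack}). It needs no assumption beyond the model, in which Eve can sample innocent messages. If a secret of $K+O(\sqrt l)$ bits or more is reliably leaked, Eve names a leaker with probability close to $c$ at a cost of $2^{K+O(\sqrt l)}$ times a polynomial in the size of the protocol. Any faster method for Circuit-SAT speeds her up correspondingly. In particular the exponent is at most $C(c)l+O(\sqrt l)$, however large the crowd is. The main tool is a replacement for Jakobsen's suspicion that can be computed without knowing any posterior probabilities.

Our second result is a matching protocol, for any fixed ratio $l/n<c$ (Theorem \ref{theo:protocol}). It assumes subexponentially secure obfuscation and one-way functions, and an honestly generated public string. The secret may have any polynomial length, and naming a leaker with probability $c$ is as hard as Circuit-SAT on $(1-\epsilon)K$ variables. There are two rounds, the innocents only send random bits, and the leakers never have to find each other. They stay hidden even if Eve knows the secret and has a small fraction of the players pose as leakers.

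Under the same assumptions, these results determine the optimal security exponent for long secrets (Corollary \ref{coro:capacity}). If in addition Circuit-SAT is exponentially hard, then $\omega(\log h)$ leakers suffice to leak $h$ bits against all observers of size $\poly(h)$. Unconditionally, $O(\log h)$ leakers do not (Corollary \ref{coro:threshold}). Finally, we show that the second round is needed. In one round, an observer of polynomial size can enforce the bound $K+O(\sqrt l)$ on the length (Theorem \ref{theo:oneround}).

Several ingredients are borrowed. The attacks in \cite{JO,ACM,QTW} also follow the probability that an innocent continuation decodes to the secret, and \cite{QTW} measures each party's effect on it multiplicatively. Our scores are the cumulative sums of Page \cite{Page}. The plan of publishing a long ciphertext and sending a short key anonymously is from \cite{JO}, and we send the key through the channel of \cite{Jak}. Hiding a satisfiability instance in an obfuscated program goes back to \cite{KMNPRY}, and Ilango and Lombardi \cite{IL} used it to get optimal exponents. We also use punctured programs \cite{SW} and input-by-input hybrids \cite{CLTV}. The one-round argument is in the spirit of the dense model theorem \cite{RTTV}.

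\subsection{Paper Outline}
Section \ref{sec:prelim} contains the tools and the model. The attack is in Section \ref{sec:attack}. In Section \ref{sec:protocol} we construct the protocol and find the security exponent. Section \ref{sec:oneround} deals with one round, and Section \ref{sec:open} lists some questions.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. Algorithms are Boolean circuits, which may use random bits. The \emph{size} of a circuit is its number of gates, inputs included.

Let $\Sat(k,m)$ be the least size of a deterministic circuit that decides, from the description of a circuit with at most $k$ inputs and $m$ gates, whether it is satisfiable. Up to factors polynomial in $m$, this is non-decreasing in both arguments. Trying all values of some of the inputs gives
\begin{equation}\label{eq:sat}
\Sat(k+a,m)\leq 2^a\poly(m)\Sat(k,m),\qquad \Sat(k,m)\leq 2^k\poly(m).
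\end{equation}
The \emph{exponent of Circuit-SAT} is
\[\sigma=\sup_{a\in\mathbb N}\ \limsup_{k\to\infty}\frac{\log\Sat(k,k^a)}{k}\in[0,1].\]
Thus $\sigma=1$ says that exhaustive search is essentially optimal for general circuits. We never assume anything about CNF formulas.

We need two classical theorems. The first is by Valiant and Vazirani \cite{VV}. One can add $O(k)$ random parity constraints to a circuit with $k$ inputs so that, if it was satisfiable, it has exactly one satisfying assignment with probability $\Omega(1/k)$. No inputs are added. The second is by Forney \cite{Forney}. For any discrete memoryless channel, any rate below its capacity and all large $n$, there is a code of length $n$ and at least that rate, with encoder and decoder of size $\poly(n)$, in which each message has error probability $o(1/n)$.

By the \emph{obfuscation assumption} we mean that indistinguishability obfuscation for circuits and one-way functions exist, both subexponentially secure against non-uniform circuits. It is used only in Section \ref{sec:protocol}. Say that two distributions are \emph{indistinguishable at level $\lambda$} if no circuit of size $2^\lambda$ tells them apart with advantage above $2^{-\lambda}$. After a polynomial increase of the security parameter, standard constructions \cite{HILL,GGM,SW} give the following at every large level $\lambda$, at a cost polynomial in $\lambda$ and the lengths involved.
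\begin{itemize}
\item An \emph{obfuscator} $\Ob$. The circuit $\Ob(P)$ computes the same function as $P$. If $P$ and $P'$ have the same size and compute the same function, then $\Ob(P)$ and $\Ob(P')$ are indistinguishable.
\item A \emph{generator} $G:\{0,1\}^{\lambda'}\to\{0,1\}^{2\lambda'}$, with $\lambda'\geq\lambda$, whose value on a uniform input is indistinguishable from uniform.
\item A \emph{puncturable pseudorandom function} $F$ with given input and output lengths. For any input $z$ fixed in advance, the key can be turned into a punctured key that evaluates $F$ everywhere except at $z$. Given that key, $F(z)$ is indistinguishable from uniform.
\end{itemize}

\subsection{Model}
There are $n$ players. A uniformly random set $L$ of $l\geq1$ of them, the \emph{leakers}, know a secret $X$, which is uniform on $\{0,1\}^h$ and independent of $L$. The other players are \emph{innocent}. A \emph{protocol} consists of the following.
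\begin{itemize}
\item A circuit that generates a \emph{public string} $Z$, possibly empty, independently of $X$ and $L$. Its random bits are not revealed.
\item A number $J$ of messages and a sender $i(j)$ for the $j$th message. All messages are public. We write $T^j$ for the first $j$ of them and $T=T^J$.
\item For each $j$, a circuit that an innocent sender applies to $Z$, $T^{j-1}$ and fresh random bits to get her message.
\item For each $j$, a circuit used by a leaking sender. It also gets $X$ and her own earlier random bits.
\item A deterministic circuit $D$, which gives Frank's guess $D(Z,T)$ of $X$.
\end{itemize}
The \emph{size} of the protocol is $n+h$ plus the total size of these circuits. In a \emph{round}, every player sends one message without seeing the other messages of that round. \emph{Eve} is a circuit that gets $(Z,T,X)$ and names a player. She \emph{succeeds} if that player is a leaker.

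This is the collaborating model of \cite{Jak}, with a fixed number of leakers and with bounds on computation. Its essential restriction is that innocents have no private memory. The public string is only a convenience. Any one player, leaker or not, could generate it and send it as an extra first message, provided that Eve does not learn the random bits she used.

\section{Finding a leaker}\label{sec:attack}
In this section $c\in(0,1)$, $l<cn$, and $K$ is given by (\ref{eq:K}).

\subsection{Scores}
Jakobsen's suspicion of a player is minus the logarithm of the posterior probability that she is innocent. A bounded Eve cannot compute it. What she can estimate is the factor $\rho_j$ by which the $j$th message changes Frank's chances. We first show what she can do with such factors.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$ be a filtration with $L$ determined by $\mathcal F_0$. Call positive random variables $\rho_1,\dots,\rho_J$ \emph{fair} if $\rho_j$ is determined by $\mathcal F_j$ and
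\[\E(\rho_j\mid\mathcal F_{j-1})\leq1\quad\text{whenever } i(j)\notin L.\]
Nothing is required when the sender is a leaker.

\begin{defi}
The \emph{score} $V_i$ of player $i$ starts at $-\ln(1-l/n)$. When she sends the $j$th message it is replaced by $\max(0,V_i+\ln\rho_j)$. We let $\Lambda_i\geq0$ be the total amount that has been added to her score by taking the maximum with $0$.
\end{defi}

Unless we say otherwise, $V_i$ and $\Lambda_i$ denote the final values. They satisfy
\begin{equation}\label{eq:account}
\sum_j\ln\rho_j=\sum_iV_i-\sum_i\Lambda_i+n\ln(1-l/n).
\end{equation}

\begin{defi}
Let
\[\theta=\frac{1-c}{2\sqrt l},\qquad g(u)=\frac1\theta\ln\bigl(1+\theta(e^u-1)\bigr),\]
and let $u^*$ be the $\lceil l/c\rceil$th largest of $V_1,\dots,V_n$. The \emph{weight} of player $i$ is $w_i=\max(0,g(V_i)-g(u^*))$.
\end{defi}

Eve will name a player with probability proportional to the weights. Some innocents will get high scores by luck. The first lemma shows that these scores are paid for by the terms $\Lambda_i$, which count against Frank in (\ref{eq:account}).

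\begin{lemm}\label{lemm:innocents}
If the $\rho_j$ are fair, then with probability at least $1-\delta$,
\[\sum_{i\notin L}g(V_i)\leq\sum_{i\notin L}\Lambda_i+l+\frac{\ln(1/\delta)}\theta.\]
\end{lemm}
\begin{proof}
Let $Y_j$ be the value after $j$ messages of
\[\prod_{i\notin L}\bigl(1+\theta(e^{V_i}-1)\bigr)e^{-\theta\Lambda_i}.\]
A message from a leaker does not change it. Suppose that an innocent with current score $V$ sends the $j$th message, and put $y=V+\ln\rho_j$. Counting the change in her $\Lambda_i$, her factor $1+\theta(e^V-1)$ is replaced by $1+\theta(e^y-1)$ if $y\geq0$, and by $e^{\theta y}$ if $y<0$. By convexity, $e^{\theta y}\leq1+\theta(e^y-1)$. So the new factor is always at most $1+\theta(e^V\rho_j-1)$, and fairness shows that $Y_j$ is a supermartingale. As
\[Y_0=\left(1+\frac{\theta l}{n-l}\right)^{n-l}\leq e^{\theta l},\]
Markov's inequality gives $Y_J\leq e^{\theta l}/\delta$ with probability at least $1-\delta$. Now take logarithms and divide by $\theta$.
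\end{proof}

The second lemma is deterministic. It is here that Jakobsen's constant appears.

\begin{lemm}\label{lemm:levels}
If $\sum_{i\in L}w_i\leq c\sum_iw_i$, then
\[\sum_iV_i-\sum_{i\notin L}g(V_i)\leq-\frac lc\ln(1-c)-l+\sqrt l.\]
\end{lemm}
\begin{proof}
We have $g(0)=0$, and on $[0,\infty)$ the derivative $g'(u)=e^u/(1+\theta(e^u-1))$ increases from $1$ towards $1/\theta$. Let $A(u)$ be the number of players with score above $u$, and $B(u)$ the number of innocents among them. The left hand side equals
\[\int_0^\infty\bigl(A(u)-g'(u)B(u)\bigr)\,du.\]
For $u<u^*$ we have $A\geq l/c$ and $B\geq A-l$. Since $g'\geq1$,
\[A-g'B\leq(1-g')A+g'l\leq\frac lc\bigl(1-(1-c)g'\bigr).\]
For $u\geq u^*$ we have $A<l/c$. The total weight is $\int_{u^*}^\infty g'A\,du$ and the weight of the innocents is $\int_{u^*}^\infty g'B\,du$, so the hypothesis gives
\[\int_{u^*}^\infty(A-g'B)\,du\leq\int_{u^*}^\infty A\bigl(1-(1-c)g'\bigr)\,du.\]
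Define $u_1$ by $g'(u_1)=1/(1-c)$. The function $1-(1-c)g'$ is positive exactly below $u_1$, so the two ranges together contribute at most
\[\frac lc\int_0^{u_1}\bigl(1-(1-c)g'\bigr)\,du=\frac lc\bigl(u_1-(1-c)g(u_1)\bigr).\]
Put $y=c\theta/(1-c-\theta)$. Solving for $u_1$ gives
\[1+\theta(e^{u_1}-1)=(1-c)e^{u_1}=1+y.\]
Hence $u_1\leq-\ln(1-c)+y$, and
\[g(u_1)=\frac{\ln(1+y)}\theta\geq\frac{y}{\theta(1+y)}=\frac c{(1-c)(1-\theta)}\geq\frac c{1-c}.\]
The lemma follows because $ly/c\leq2l\theta/(1-c)=\sqrt l$.
\end{proof}

\begin{theo}\label{theo:scores}
Let the $\rho_j$ be fair. With probability at least $1-\delta$ the following holds: if
\begin{equation}\label{eq:progress}
\sum_j\ln\rho_j>K\ln2+\sqrt l\left(1+\frac{2\ln(1/\delta)}{1-c}\right),
\end{equation}
then $\sum_{i\in L}w_i>c\sum_iw_i$.
\end{theo}
\begin{proof}
Suppose that the inequality of Lemma \ref{lemm:innocents} holds. The $\Lambda_i$ of the leakers are non-negative, so (\ref{eq:account}) gives
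\[\sum_j\ln\rho_j\leq\sum_iV_i-\sum_{i\notin L}g(V_i)+l+\frac{\ln(1/\delta)}\theta+n\ln(1-l/n).\]
If $\sum_{i\in L}w_i\leq c\sum_iw_i$, then Lemma \ref{lemm:levels} bounds this by the right hand side of (\ref{eq:progress}).
\end{proof}

\subsection{Computing the scores}
The probability that an innocent continuation decodes to $X$ may start at $2^{-h}$, which is too small to estimate. By Theorem \ref{theo:scores}, Eve only has to follow it from about $2^{-K}$ upwards. We use approximate counting in the style of Stockmeyer \cite{Stock}, and include the proof because the number of variables matters.

\begin{lemm}\label{lemm:estimate}
Let $k,m\in\mathbb N$ and $\eta,\epsilon\in(0,1)$. There is a $Q=\poly(k,m,1/\eta,1/\epsilon)$ and a circuit of size $Q\Sat(k,Q)$ with the following property. Given a circuit $\Phi$ of size at most $m$ that accepts a uniform input with probability $p$, it outputs $\hat p\geq0$ such that $|\hat p-p|\leq\eta(p+2^{-k})$ with probability at least $1-\epsilon$.
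\end{lemm}
\begin{proof}
Choose a polynomially bounded $B=2^a\geq2$ such that $\kappa=\sqrt{(k+a+1)/\epsilon}$ is at most $\eta\sqrt B/2$. Let $\omega$ be a uniformly random affine map from $\mathbb F_2^{k+a}$ to the inputs of $\Phi$. Its values are uniform and pairwise independent. For $0\leq d\leq k+a$, let $Y_d$ be the number of $y\in\mathbb F_2^d\times\{0\}$ with $\Phi(\omega(y))=1$. By Chebyshev's inequality and a union bound, with probability at least $1-\epsilon$,
\[|Y_d-2^dp|\leq\kappa\sqrt{2^dp}\quad\text{for all }d.\]
Assume this. Take the largest $d$ with $Y_d<B$ and output $\hat p=Y_d/2^d$. The error is at most $\kappa\sqrt{p/2^d}$. If $d=k+a$, this is at most $\eta\sqrt{p2^{-k}}\leq\eta(p+2^{-k})$. Otherwise $Y_{d+1}\geq B$. As $\kappa\leq\sqrt B/2$, this forces $2^{d+1}p\geq B/2$, and the error is at most $2\kappa p/\sqrt B\leq\eta p$.

To compute $\min(Y_d,B)$, list up to $B$ solutions $y$ in increasing order by binary search. This takes polynomially many satisfiability queries about circuits of polynomial size with $k+a$ inputs. The size bound now follows from (\ref{eq:sat}).
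\end{proof}

\begin{theo}\label{theo:attack}
For all $c,\delta\in(0,1)$ there is a constant $\gamma$ such that the following holds. For every protocol of size $N$ with $l<cn$ and $h\geq K+\gamma\sqrt l$, there is an Eve of size at most
\[2^{\gamma\sqrt l}\poly(N)\Sat(\lceil K\rceil,\poly(N))\leq2^{K+\gamma\sqrt l}\poly(N)\]
who succeeds with probability at least $c\Pr(D(Z,T)=X)-\delta$. The polynomials depend only on $c$ and $\delta$. The same Eve has this guarantee if the leakers replace their circuits by any joint strategy, efficient or not.
\end{theo}
\begin{proof}
Put $k=\lfloor K+\gamma\sqrt l\rfloor\leq h$, $\delta'=\delta/4$ and $\eta=1/(4J+4)$. Let $p_j$ be the probability that $D$ outputs $X$ when $(Z,T^j)$ is completed using the innocent circuits for all remaining messages, and let $q_j=p_j+2^{-k}$. This $p_j$ is the acceptance probability of a circuit of size $O(N)$ that Eve can write down. She applies Lemma \ref{lemm:estimate} with $\epsilon=\delta'/(J+1)$ and sets
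\[\hat q_j=\hat p_j+2^{-k},\qquad\rho_j=\frac{1-\eta}{1+\eta}\cdot\frac{\hat q_j}{\hat q_{j-1}}.\]
She then computes the weights and names a player with probability proportional to them. If all weights are $0$ she names anyone. Her size is as claimed, by Lemma \ref{lemm:estimate} and (\ref{eq:sat}).

Let $\mathcal F_j$ be generated by $X,L,Z,T^j$ and the random bits used for the estimates. If $i(j)$ is innocent, then $\E(q_j\mid\mathcal F_{j-1})=q_{j-1}$. So the variables $\rho'_j=\min(\rho_j,q_j/q_{j-1})$ are fair. Each of the following events fails with probability at most $\delta'$.
\begin{enumerate}
\item The implication of Theorem \ref{theo:scores} holds for the $\rho'_j$, with $\delta'$ in place of $\delta$.
\item $|\hat q_j-q_j|\leq\eta q_j$ for all $j$.
\item $q_0\leq2^{1-k}/\delta'$.
\end{enumerate}
For the third, $X$ is uniform and independent of $Z$, so $\E p_0\leq2^{-h}\leq2^{-k}$ and Markov's inequality applies.

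Suppose that all three events occur and that $D(Z,T)=X$. Then $\rho'_j=\rho_j$ for all $j$, and $q_J\geq1$. Hence
\[\sum_j\ln\rho_j\geq\ln\frac{q_J}{q_0}-(J+1)\ln\frac{1+\eta}{1-\eta}\geq(k-1)\ln2-\ln(1/\delta')-1.\]
If $\gamma$ is large enough in terms of $c$ and $\delta$, this implies (\ref{eq:progress}) for $\delta'$. The leakers then carry more than a fraction $c$ of the weight. So Eve succeeds with probability at least $c\Pr(D(Z,T)=X)-3\delta'$.

The numbers $e^{V_i}$ are rationals with $\poly(N)$ bits and $g'\geq1$, so every non-zero weight is at least $2^{-\poly(N)}$. Working to $\poly(N)$ bits of precision therefore costs Eve at most another $\delta'$.
\end{proof}

The proof only counts successes in which Frank is right. So Eve does not have to be told $X$, since she can use his guess.

\section{Leaking long secrets}\label{sec:protocol}
In this section we make the obfuscation assumption. In the first round each leaker will publish an encryption of the secret that looks random. In the second round they leak a $k$-bit key that opens it, using Jakobsen's channel. There are two difficulties. The leakers must all get the same key without finding each other. And to match Theorem \ref{theo:attack}, a key of $k$ bits must give the full hardness of a search over $k$ bits.

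We solve both by letting the key be a pseudorandom function of the whole first round and of the secret. A public program gives this key to anyone whose own message in that round encrypts that secret. Eve can run the program on modified transcripts, but it only gives her keys that open what she has put there herself.

\subsection{A short key}
Let $n,h,k,m\geq1$ be given and put $N=n+h+k+m$. Take a generator $G$ and a puncturable function $F:\{0,1\}^{2\lambda'}\to\{0,1\}^h$, both at level $2N$. A first-round message is a pair $t_i=(u_i,e_i)\in\{0,1\}^{2\lambda'}\times\{0,1\}^h$. The \emph{candidates} of $t=(t_1,\dots,t_n)$ are the elements of
\[\Cand(t)=\{e_i\oplus F(u_i):1\leq i\leq n\}.\]
Let $I$ be the bit length of a pair $(t,y)$ with $y\in\{0,1\}^h$. Take a puncturable function $f:\{0,1\}^I\to\{0,1\}^k$ and an obfuscator $\Ob$, both at level $2N+I$.

The public string is $Z=\Ob(P)$, where the circuit $P=P[F,f]$ has three modes.
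\begin{itemize}
\item $\mathrm{pad}(r)$ returns $F(G(r))$.
\item $\mathrm{key}(t,i,r)$ returns $f(t,e_i\oplus F(u_i))$ if $G(r)=u_i$, and $\bot$ otherwise.
\item $\mathrm{open}(t,s)$ returns the lexicographically least $y\in\Cand(t)$ that passes the test $f(t,y)=s$, or $\bot$ if there is none.
\end{itemize}
We pad $P$, and all the circuits obfuscated in the proofs below, to a common size $\poly(N)$.

In the first round an innocent sends a uniform pair. A leaker $i$ with secret $x$ picks a uniform $r_i$ and sends $(G(r_i),x\oplus\mathrm{pad}(r_i))$. Call the resulting first round $t^*$, with $t^*_i=(u^*_i,e^*_i)$. Every leaker can now compute the same key
\[s=\mathrm{key}(t^*,i,r_i)=f(t^*,x).\]

We allow Eve to control some players, and call the set $H$ of the remaining ones \emph{honest}. Fix $x$, $H$ and a non-empty $L\subseteq H$.

\begin{defi}
In the \emph{real experiment} an observer gets $Z$ and $(t^*_i)_{i\in H}$, generated as above. She chooses $t^*_i$ for $i\notin H$, gets $s=f(t^*,x)$, and outputs a bit.

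The \emph{ideal experiment} differs in two ways. All the $t^*_i$ with $i\in H$ are uniform. And $Z=\Ob(P')$, where $P'$ is $P$ with $\Cand(t)$ replaced by the following set $\Cand'(t)$. With $U=\{u^*_i:i\in H\}$, it contains $e_i\oplus F(u_i)$ for each $i$ with $u_i\notin U$, and it contains $x$ if $t_i=t^*_i$ for all $i\in H$.
\end{defi}

The ideal experiment does not depend on $L$. We will show that telling it from the real one is as hard as Circuit-SAT on $k$ variables.

Call two experiments \emph{close} if no circuit of size $2^{N+1}$ distinguishes them with advantage above $\poly(N)2^{-2N}$. We may assume that $N$ is large. Our reductions add only $\poly(N)$ gates, so they stay within the levels we have chosen.

\begin{lemm}\label{lemm:shift}
Fix $F$ and a circuit $\Delta:\{0,1\}^I\to\{0,1\}^k$ of size $\poly(N)$, and choose $f$ at random. Suppose an observer gets $\Ob(P[F,f])$ and then the value of $f$ at a point of her choice. This is close to the experiment with $f\oplus\Delta$ instead of $f$ in both places.
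\end{lemm}
\begin{proof}
Identify inputs with integers. For $0\leq z\leq2^I$, let $f_z$ equal $f\oplus\Delta$ below $z$ and $f$ elsewhere, and consider the experiment with $f_z$. Both $f_z$ and $f_{z+1}$ can be computed by one circuit from the key punctured at $z$ and a stored value at $z$. That value is $f(z)$ for the first and $f(z)\oplus\Delta(z)$ for the second. By the security of $\Ob$ we may use this implementation, and by puncturing we may then replace $f(z)$ by a uniform string. After this the two experiments are identical. So each step costs at most $4\cdot2^{-2N-I}$. With one more use of $\Ob$ at each end, the total is at most $6\cdot2^{-2N}$.
\end{proof}

\begin{theo}\label{theo:key}
Under the obfuscation assumption, if a circuit of size $S$ distinguishes the real and the ideal experiment with advantage $\epsilon$, then
\[\Sat(k,m)\leq S\poly(N)/\epsilon^2.\]
\end{theo}
\begin{proof}
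By (\ref{eq:sat}) we may assume that $S\leq2^k$ and $\epsilon\geq2^{-k}$.

The real experiment depends on $r_i$ only through $G(r_i)$. It is therefore close to the experiment $\mathcal E$ in which $u^*_i$ is uniform for every $i\in H$, while still $e^*_i=x\oplus F(u^*_i)$ for $i\in L$. Except with probability $(n+n^2)2^{-2N}$, these $u^*_i$ are distinct and lie outside the image of $G$. In the comparisons below we condition on such values. Since $L$ is non-empty, in $\mathcal E$ we have $\Cand'(t)\subseteq\Cand(t)$ for all $t$.

Let $\varphi$ be a circuit with $k$ inputs and at most $m+O(k^2)$ gates. Define $P_\varphi$ like $P$, except that in the mode $\mathrm{open}$ the test for a candidate $y\notin\Cand'(t)$ is changed to
\[\varphi\bigl(s\oplus f(t,y)\bigr)=1.\]
Let $\mathcal E_\varphi$ be $\mathcal E$ with $Z=\Ob(P_\varphi)$. Given $\varphi$, this experiment can be run with $\poly(N)$ gates besides the observer.

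\emph{Suppose that $\varphi$ has exactly one satisfying assignment $w$.} Fix $F$ and the honest messages, which do not depend on $f$. Let $\Delta(t,y)=0$ if $y\in\Cand'(t)$ and $\Delta(t,y)=w$ otherwise. By Lemma \ref{lemm:shift}, $\mathcal E$ is close to the same experiment with $f\oplus\Delta$. The key given to the observer is still $f(t^*,x)$, because $x\in\Cand'(t^*)$ whichever messages she chooses.

We claim that $P[F,f\oplus\Delta]$ computes the same function as $P_\varphi$. The mode $\mathrm{pad}$ does not use $f$. The mode $\mathrm{key}$ answers only if $u_i$ is in the image of $G$. Then $u_i\notin U$, so $\Delta$ vanishes at the point used. In the mode $\mathrm{open}$, the test for $y\in\Cand'(t)$ is unchanged. For any other candidate it is $f(t,y)\oplus w=s$, which is equivalent to $\varphi(s\oplus f(t,y))=1$. This proves the claim, so $\mathcal E_\varphi$ is close to the real experiment.

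\emph{Suppose that $\varphi$ is unsatisfiable.} Then $P_\varphi$ computes the same function as $P'$, and we may obfuscate $P'$ instead. No mode of $P'$ needs a value of $F$ on $U$. For each $i\in L$ in turn we now make three changes. We replace the key of $F$ in $P'$ by the key punctured at $u^*_i$, which does not change the function. We replace $F(u^*_i)$ by a uniform string, which makes $e^*_i$ uniform, both in the transcript and inside $P'$. This is allowed because the punctured key suffices for everything else in the experiment. Then we restore the full key. At the end we have the ideal experiment, so $\mathcal E_\varphi$ is close to it.

For large $N$, the errors $\poly(N)2^{-2N}$ are below $\epsilon/4$. So the observer's acceptance probabilities in the two cases lie on opposite sides of a fixed threshold, at distance at least $\epsilon/4$ from it. Running $\mathcal E_\varphi$ independently $\poly(N)/\epsilon^2$ times tells the cases apart with exponentially small error.

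To decide whether a circuit with at most $k$ inputs and $m$ gates is satisfiable, pad it to $k$ inputs and apply the Valiant--Vazirani reduction $\poly(N)$ times. Accept if any of the resulting circuits is reported to have a unique solution. The error probability can be made smaller than the inverse of the number of instances. Then one choice of the random bits works for all instances, and we fix it.
\end{proof}

\subsection{Leaking the key}
When Eve controls a set of players, we fix this set in advance and let $L$ be uniform among the $l$-subsets of the honest players. She chooses the messages of her players after seeing the honest messages of the same round.

\begin{theo}\label{theo:protocol}
Make the obfuscation assumption. Let $0<b<c<1$ with $b$ rational, and let
\[0<R<\frac{-\log(1-c)}c+\frac{\log(1-b)}b.\]
There is a $\beta>0$ such that, for all large $l$ for which $n=l/b$ is an integer and for all $h,m\geq1$, there is a two-round protocol with a public string, of size $\poly(n+h+m)$, with the following properties.
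\begin{enumerate}
\item The innocents send uniformly random bits.
\item If everyone follows the protocol, then Frank is wrong with probability $o(1)$ as $l\to\infty$, uniformly in $h$, $m$ and the value of $X$.
\item If an Eve of size $S$, controlling at most $\beta n$ players, succeeds with probability at least $c$, then
\[S\geq\frac{\Sat(\lfloor Rl\rfloor,m)}{\poly(n+h+m)}.\]
\end{enumerate}
\end{theo}

The upper limit on $R$ is exactly $K(l,n,c)/l$.

\begin{proof}
Choose integers $0<a<d$, with $d$ a power of two, such that
\[c'=\frac b{b+(1-b)a/d}\]
is below $c$, and so near $c$ that the inequality for $R$ also holds with $c'$. Following \cite[Example 1]{Jak}, consider the channel on $\mathbb Z_d$ that adds noise which is uniform on $\{0,\dots,a-1\}$ with probability $b$, and uniform on $\mathbb Z_d$ otherwise. The noise lies in $\{0,\dots,a-1\}$ with probability $b/c'$. Its density with respect to the uniform distribution is $(1-b)/(1-c')$ on this set and $1-b$ elsewhere. So a uniform input gives mutual information
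\[\log(1-b)-\frac b{c'}\log(1-c')>bR.\]
Let $k=\lfloor Rl\rfloor\leq bRn$, and let $\mathfrak C:\{0,1\}^k\to\mathbb Z_d^n$ be a code from Forney's theorem.

The public string and the first round are as in the previous subsection. In the second round an innocent sends a uniform element of $\mathbb Z_d$. A leaker $i$ computes $s$ and sends a uniform element of her \emph{window} $\mathfrak C(s)_i+\{0,\dots,a-1\}$.\footnote{With fair coins she can do this up to an error $2^{-n}$, which is absorbed in the terms $o(1)$ below.} Frank decodes the second round to a key $\hat s$ and outputs $\mathrm{open}(t^*,\hat s)$. The first property is clear.

For the second, fix $X=x$. When everyone follows the protocol, $(L,t^*)$ is independent of $f$. By puncturing at $(t^*,x)$ we may take $s$ to be uniform and independent of $L$, $t^*$ and the other values of $f$. This changes the error probability by at most $2^{-2N}$. Now another candidate has the key $s$ with probability at most $n2^{-k}=o(1)$. If each player were a leaker independently with probability $b$, the second round would be $n$ uses of the channel, and $\hat s\neq s$ would have probability $o(1/n)$. Our distribution is obtained by conditioning on there being exactly $l=bn$ leakers. This is the most likely number, so it has probability at least $1/(n+1)$. Hence $\Pr(\hat s\neq s)=o(1)$.

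For the third, choose $\beta\in(0,1-b)$ so small that
\[c''=\frac b{b+(1-b-\beta)a/d}<c.\]
Suppose that the public string and the first round come from the ideal experiment, and that the second round is generated from its key $s$ as before. Then $X$, $Z$, $t^*$, $s$ and Eve's random bits are jointly independent of $L$. Let $\Gamma$ be the set of honest players whose second message lies in their window. The likelihood of the honest second-round messages is the same for all $L\subseteq\Gamma$, and it is $0$ for all other $L$. So, given $s$ and all that Eve sees, $L$ is a uniform $l$-subset of $\Gamma$, and she succeeds with probability at most $\E(l/|\Gamma|)$. The variable $|\Gamma|-l$ is binomial, with at least $(1-b-\beta)n$ trials and parameter $a/d$. By Chebyshev's inequality, $\E(l/|\Gamma|)\leq c''+o(1)$.

If Eve succeeds with probability at least $c$ in the actual protocol, then for large $l$ the two success probabilities differ by at least $(c-c'')/2$. By averaging, this also holds for some fixed $x$ and $L$. For these, a circuit of size $S+\poly(N)$ can run Eve, generate the second round from $s$ and $L$, and test whether she succeeds. Theorem \ref{theo:key} completes the proof.
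\end{proof}

\subsection{The security exponent}
As in \cite{Jak}, we count per leaker and let the leakers choose the size of the crowd. The rate now measures security, and the secret may be much longer than $l$.

\begin{defi}
A rate $R>0$ is \emph{$c$-secure} if for every polynomial $h$ there are protocols $\pi_l$ of size $\poly(l)$, with $l$ leakers and secrets of $h(l)$ bits, such that Frank's error probability tends to $0$ and, for infinitely many $l$, no Eve of size $2^{Rl}$ succeeds with probability at least $c$. The \emph{$c$-security exponent} is the supremum of the $c$-secure rates, or $0$ if there are none.
\end{defi}

\begin{coro}\label{coro:capacity}
For every $c\in(0,1)$, the $c$-security exponent is at most
\[\sigma C(c)=\sigma\left(\frac{-\log(1-c)}c-\log(e)\right).\]
Under the obfuscation assumption it is equal to this number.
\end{coro}
\begin{proof}
Let $R>\sigma C(c)$, choose $c_1\in(c,1)$ with $R>\sigma C(c_1)$, and take $h(l)=l^2$. If $l\geq c_1n$, Eve can simply name the first player. Otherwise we use Theorem \ref{theo:attack} with $c_1$ and $\delta=(c_1-c)/2$. Since $K(l,n,c_1)\leq C(c_1)l$, it gives an Eve of size $2^{(\sigma C(c_1)+o(1))l}$ who succeeds with probability at least $c$ for all large $l$.

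Now let $0<R<\sigma C(c)$. Choose $0<\sigma'<\sigma$ and $0<R'<C(c)$ with $R<\sigma'R'$. There is an $a$ such that $\Sat(k,k^a)\geq2^{\sigma'k}$ for infinitely many $k$. As $\log(1-b)/b\to-\log(e)$ when $b\to0$, Theorem \ref{theo:protocol} applies to $R'$ if $1/b$ is a large enough integer. Use it with $m=\lceil R'l\rceil^a$. For each of the above $k$ and $l=\lceil k/R'\rceil$, an Eve who succeeds with probability at least $c$ has size at least $2^{\sigma'R'(l-1)}/\poly(l)$. This exceeds $2^{Rl}$ when $k$ is large.
\end{proof}

We can also say how many leakers are needed against all efficient observers.

\begin{coro}\label{coro:threshold}
Let $c\in(0,1)$ and $h\to\infty$. Consider protocols of size $\poly(h)$ for secrets of $h$ bits, in which Frank's error probability tends to $0$.
\begin{enumerate}
\item If $l=O(\log h)$, then for every such protocol some Eve of size $\poly(h)$ succeeds with probability at least $c$ for all large $h$.
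\item Make the obfuscation assumption, and suppose that $\Sat(k,k^a)\geq2^{\Omega(k)}$ for some $a$ and all large $k$. If $l=\omega(\log h)$ and $l\leq\poly(h)$, then there is such a protocol, with $n=O(l)$, in which every Eve of size $\poly(h)$ succeeds with probability below $c$ for all large $h$.
\end{enumerate}
\end{coro}
\begin{proof}
For the first part, argue as for the upper bound in Corollary \ref{coro:capacity}. Now $K+\gamma\sqrt l=O(\log h)$, so Theorem \ref{theo:attack} applies and gives an Eve of size $\poly(h)$. For the second, use Theorem \ref{theo:protocol} with $1/b$ an integer above $1/c$, any permitted $R$, and $m=\lceil Rl\rceil^a$. Eve then needs size $2^{\Omega(l)}/\poly(h)$, which is superpolynomial.
\end{proof}

\section{Protocols with one round}\label{sec:oneround}
Our protocol uses interaction only to tie the key to the first round. We now show that without interaction, cryptography does not raise the length of the secret to first order, even with a public string. The idea is to sort each player's messages into a few types that capture all that matters to Frank. A leaker might then as well send an innocent message of the right type, and on the types Eve can afford to be Bayesian.

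\begin{theo}\label{theo:oneround}
For all $c,\delta\in(0,1)$ there is a constant $\gamma$ such that the following holds. For every one-round protocol of size $N$ with $l<cn$ and $h\geq K+\gamma\sqrt l$, there is an Eve of size $\poly(N)$ who succeeds with probability at least $c\Pr(D(Z,T)=X)-\delta$.
\end{theo}
\begin{proof}
Put $\epsilon=\delta/(20n)$, $B=\lceil1/\epsilon\rceil$ and $M=\lceil(B+1)/\epsilon^2\rceil$. Given $Z$ and $X$, let $\mu_i$ and $\nu_i$ be the distributions of the message of player $i$ when she is a leaker and when she is innocent. Eve can sample from both. Given also $L$, the messages are independent.

\emph{Defining the types.} For $i=1,\dots,n$ in turn, Eve constructs a function $\tau_i$ from messages to \emph{types} in $\{0,\dots,B\}$ and a sampler for a distribution $\mu'_i$. Let $\pi_i$ be the protocol in which leakers $j\leq i$ use $\mu'_j$ and leakers $j>i$ use $\mu_j$, so that $\pi_0$ is the given protocol. Let $a_i(y)$ be the probability that Frank is right in $\pi_{i-1}$, conditioned on $i\in L$, when the message of player $i$ is replaced by $y$.

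Eve draws and stores $\lceil(M+1)/\epsilon^3\rceil$ independent copies of the other $n-1$ messages in this experiment. Let $\hat a_i(y)$ be the fraction of the copies for which Frank is right when $y$ is inserted, and let $\tau_i(y)=\lfloor B\hat a_i(y)\rfloor$. To sample from $\mu'_i$, draw $y$ from $\mu_i$ and then $M$ messages from $\nu_i$. Output the first of these that has the same type as $y$, or $y$ itself if there is none. Evaluating $\tau_i$ only involves running $D$ on stored messages, so the whole construction has size $\poly(N)$.

The $M+1$ messages drawn by the sampler are independent of the copies stored for player $i$. By Chebyshev's inequality, $|\hat a_i-a_i|\leq\epsilon$ at all of them, except with probability $\epsilon$. In that case the output $y'$ satisfies $|a_i(y')-a_i(y)|\leq3\epsilon$. Hence, averaged over the construction, the probability that Frank is right drops by at most $4\epsilon$ from $\pi_{i-1}$ to $\pi_i$.

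In $\pi_n$ only the leakers' strategy has changed. We let them share the random bits of the construction. Theorem \ref{theo:attack}, used with $\delta/2$, gives a possibly very large observer $E^*$ who succeeds in $\pi_n$ with probability at least
\[c\Pr(D(Z,T)=X)-4n\epsilon-\delta/2,\]
where the probability in the formula refers to $\pi_0$.

\emph{The types are enough.} Given $Z$, $X$ and the construction, the joint distribution of $L$ and the types is the same in $\pi_0$ and $\pi_n$. Call a type \emph{rare} for player $i$ if it has probability below $\epsilon/(B+1)$ under $\nu_i$. Consider the following rule, which sees only the types of the messages. If some player has a rare type, name the first such player. Otherwise draw each message afresh from $\nu_i$ conditioned on its type, and run $E^*$.

The probability that some innocent has a rare type is at most $n\epsilon$. Outside this event the rule is right whenever a rare type occurs. Given a type that is not rare, the sampler for $\mu'_i$ finds a matching message except with probability $(1-\epsilon/(B+1))^M\leq\epsilon$, and that message is distributed as $\nu_i$ conditioned on the type. So if no type is rare, then given $L$ and the types, the fresh messages are within total variation distance $n\epsilon$ of those of $\pi_n$. In all, the rule loses at most $2n\epsilon$ compared with $E^*$.

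\emph{Using the types efficiently.} From $\poly(N)$ samples Eve obtains estimates $\tilde\mu_i$ and $\tilde\nu_i$ of the distributions of $\tau_i$ under $\mu_i$ and $\nu_i$, each with expected total variation error at most $\epsilon$. She adds $1$ to every count, so that all estimates are positive. She then names a player $i$ whose observed type has the largest ratio $\tilde\mu_i/\tilde\nu_i$.

If the estimates were the true distributions, the posterior probability of a set $L$ would be proportional to the product of the ratios of its members. Exchanging a member for a player with a larger ratio increases this product. So Eve would be naming a most likely leaker, and her rule would be optimal among those that see only the types. Passing between the estimated and the true distributions changes the success probability of any rule by at most the sum of the estimation errors, whose expectation is at most $2n\epsilon$. Thus she loses at most $4n\epsilon$ compared with the rule above. The total loss is $10n\epsilon+\delta/2=\delta$.
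\end{proof}

\section{Open problems}\label{sec:open}
Someone has to generate our public string honestly. Can the exponent $\sigma C(c)$ be reached when there is no such string and all the innocents just send random bits? It would also be interesting to reach it without obfuscation.

Theorem \ref{theo:protocol} keeps the leakers hidden from players controlled by Eve, but it does not promise that Frank gets the secret if those players try to jam the protocol. We do not know how the exponent depends on the number of jammers. Nor do we know whether the term $O(\sqrt l)$ in Theorem \ref{theo:attack} is needed.

Finally, we have only matched the attack for a uniformly random set of leakers. Jakobsen defines a capacity for much more general distributions of $L$. Is the security exponent always $\sigma$ times a suitable information theoretical capacity?

\end{document}
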